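# Covariate-Adaptive Enrollment That Keeps Pace with Hindsight When the Candidate Population Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-arm trial can be aligned with an external control by screening candidates against published covariate means. The existing theory for this design assumes i.i.d. candidates and does not say how many must be turned away. We allow an arbitrary sequence of candidates with bounded features. Our benchmark is a planner who sees the whole sequence in advance and keeps the cumulative imbalance within a tolerance $B\ge1$ throughout recruitment. We give threshold rules that, at every time, have enrolled at least as many patients as this planner. If the features take finitely many values, the imbalance is at most a multiple of $B$ that depends only on those values. For features in the Euclidean unit ball of any dimension, it is at most $13\sqrt{Bm}$ after $m$ enrollments.

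Converse results hold once $B$ exceeds a constant depending on the dimension. For an interior target, uniformly bounded imbalance at this pace is possible only with finitely many feature values. With two continuous features, the order $\sqrt{Bm}$ is unavoidable even for enrolling a fixed fraction of the planner's number. Finally, under administrative censoring and a null model affine in the features, bounded imbalance makes the unweighted one-sample log-rank test asymptotically valid under any drift in case mix.

## 1. Introduction

When randomization is not feasible, a new treatment is often compared with an external control (EC) known only through published summaries. Matching-adjusted indirect comparison (MAIC; Signorovitch et al., 2012) weights the treated patients to those summaries, at a cost in effective sample size (ESS). Xin et al. (2026) moved the adjustment to the screening stage. Their covariate-adaptive enrollment (CAE) uses a biased coin, in the manner of Efron (1971), to prefer candidates who reduce the cumulative imbalance. For i.i.d. candidates and a sufficiently biased coin, they prove that this imbalance is bounded in probability. They leave the trade-off between alignment and enrollment speed open.

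Speed matters most in rare diseases, where recruitment takes years. Over such a period the i.i.d. assumption is also doubtful, because sites open and referral patterns change. Drift affects the analysis as well. Early patients are followed longest, so a cohort can match the EC at the end of recruitment and still give a biased survival comparison. We therefore ask how fast a trial can enroll while staying balanced throughout recruitment, with no model for the candidates.

Several lines of work address parts of this question. For i.i.d. candidates with finitely many types, Do et al. (2021) bound both the shortfall and the imbalance by $O(\sqrt{N\log N})$ after $N$ candidates. For arbitrary inputs to networks, backpressure and drift-plus-penalty rules come within $\varepsilon$ of the rate of a benchmark with foresight, using buffers of order $1/\varepsilon$ (Awerbuch et al., 2003; Neely, 2010). Adversarial resource allocation with general constraints attains a fraction of the hindsight optimum (Chiefari et al., 2026). In constrained online learning, where the action precedes the input, Liakopoulos et al. (2019) and Sinha and Vaze (2024) obtain sublinear regret against a fixed action. Closest to our model, Bienkowski et al. (2026) accept or reject signed numbers and show that a logarithmic competitive ratio is optimal when the online rule and the planner have the same tolerance. All these guarantees allow a shortfall that grows with the number of candidates.

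We make three contributions. First, we show that a wider tolerance removes the shortfall completely, on every sequence of bounded features. Against a planner with tolerance $B$, imbalance $O(B)$ suffices for finitely many feature values and $O(\sqrt{Bm})$ suffices in general. Second, for $B$ above a dimension-dependent constant, we show that finiteness is necessary in the first statement when the target is interior, and that the order in the second is optimal. Third, we derive one-sample log-rank inference under arbitrary drift, for administrative censoring and a null model affine in the features.

Our constant-threshold rule is itself an instance of drift-plus-penalty and of the perceptron algorithm. Its boundedness on finite sets is the perceptron cycling theorem (Block and Levin, 1970), which Gelfand et al. (2010) applied to moment matching. What is new is that it loses no patients at all. We prove this by strengthening the cycling theorem.

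Section 2 gives a motivating example. Section 3 defines the rules and the analysis, and Section 4 states the results. Section 5 discusses limitations. Proofs are in the appendix.

## 2. A Neuroblastoma Trial Design with a Drifting Case Mix

We borrow the design inputs of Xin et al. (2026), taken from Sholler et al. (2018). The EC has two strata, with proportions 0.72 and 0.28 and two-year event-free survival 0.84 and 0.51. For illustration, let the stratum survival functions $S_1,S_2$ be exponential with hazards $h_1<h_2$, and let the benchmark be $S_0=0.72S_1+0.28S_2$. Suppose the treatment has no effect.

The centered indicator of Stratum 2 is $u\in\{-0.28,\,0.72\}$. A patient with potential follow-up $c$ contributes on average $u\,d(c)$ to the observed-minus-expected score, where
$$
d(c)=(h_2-h_1)\int_0^c \frac{S_1(t)S_2(t)}{S_0(t)}\,dt .
$$
Let candidates arrive evenly over two years, with Stratum 2 forming 50% of them in the first year and 6% in the second. If all $m$ are enrolled, the final proportion tends to 28% and the MAIC weights tend to one. Yet at an analysis held when recruitment closes, the score divided by $m$ tends to
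$$
0.11\int_0^1\{d(c+1)-d(c)\}\,dc\approx0.021 .
$$
The type I error of the weighted test therefore tends to one as $m$ grows. The cause is that censoring now depends on stratum, which the assumptions of Xin et al. exclude. Their acceptance probabilities, between 1/2 and 1, can change the stratum odds by at most a factor of two and cannot remove this trend.

For two strata there is a simple remedy. Decline a candidate only when that candidate's stratum already exceeds its share of the cohort by more than $B$ patients. Compare this rule with any planner whose excess never passes $B$, and suppose the rule is so far behind in neither stratum. When it declines a candidate, its excess is larger than the planner's, so it is strictly ahead in that stratum. Hence it never falls behind.

This argument fails for several marginal summaries, because different mixtures of patient types can then substitute for one another. That is the case we now treat.

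## 3. Threshold Enrollment and Subsequent Analysis

### 3.1. Enrollment from an Arbitrary Candidate Stream

Candidate $n$ has centered feature vector $u_n=x_n-\mu_{EC}$. We assume that $u_n$ belongs to a set $\mathcal X\subset\mathbb R^k$, scaled to lie in the Euclidean unit ball. The decision $Z_n\in\{0,1\}$ is made before the next candidate is seen. Write
$$
m_n=\sum_{i\le n}Z_i,\qquad D_n=\sum_{i\le n}Z_iu_i
$$
for the sample size and the cumulative imbalance.

Some decisions may be *imposed*, for example by refusal of consent, a mandatory run-in or a randomizing coin. A *stream* is a sequence of features together with its imposed decisions. We place no probability model on it.

A *$B$-plan* of length $n$ is a vector $z\in\{0,1\}^n$ that obeys the imposed decisions and satisfies
$$
\Big\|\sum_{i\le t}z_iu_i\Big\|\le B\qquad\text{for all }t\le n .
$$
A plan may use the entire stream. Let $m_n^*(B)$ be the largest value of $\sum_{i\le n}z_i$ over $B$-plans. Such a plan always exists if no enrollment is imposed.

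A rule *keeps pace* if $m_n\ge m_n^*(B)$ on every stream, at every $n$ for which a $B$-plan exists. It then reaches every sample size no later than any plan does. Balance at the final time alone would give an unattainable benchmark: after a long run of candidates with $u=1$, no rule knows whether a run with $u=-1$ will follow (compare Mannor et al., 2009).

Whenever the decision is not imposed, *threshold enrollment* sets
$$
Z_n=1\{D_{n-1}^\top u_n\le\theta_n\}. \tag{3.1}
$$
The CAE coin compares the same inner product with $-\|u_n\|^2/2$. We use either a positive constant $\theta_n=\theta$ or the adaptive threshold
$$
\theta_n=\rho(m_{n-1})+2(B+1)-\|D_{n-1}\|,\qquad \rho(m)=8\sqrt{(B+1)(m+2)} . \tag{3.2}
$$
Neither choice needs the number of candidates in advance.

### 3.2. Survival Analysis after Threshold Enrollment

In this subsection, index the enrolled patients by $i=1,\dots,m$ in order of entry. Censoring is administrative, so their potential follow-up times satisfy $\tau\ge C_1\ge\dots\ge C_m\ge0$. The benchmark $S_0=\exp(-\Lambda_0)$ is fixed and continuous, with $\Lambda_0(0)=0$ and $\Lambda_0(\tau)<\infty$. For event times $F_i$, define
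$$
M_i=1\{F_i\le C_i\}-\Lambda_0(F_i\wedge C_i),\qquad U=\sum_iM_i,\qquad \widehat V_{\rm conv}=\sum_i\Lambda_0(F_i\wedge C_i).
$$
No weights are used. When $\mathcal X$ is finite, we also use a successive-difference estimator (von Neumann et al., 1941),
$$
\widehat V_{\rm diff}=\frac12\sum_i(M_{i'}-M_i)^2 .
$$
Here $i'$ is the next enrolled patient with the same features as $i$, and the sum runs over those $i$ for which $i'$ exists.

## 4. Theoretical Guarantees

### 4.1. Enrollment Speed and Design Balance

**Theorem 4.1 (Finitely many feature values).** *For every finite $\mathcal X$ there is a constant $K_{\mathcal X}$ with the following property. Let $B\ge1$ and use (3.1) with a constant threshold $\theta\ge K_{\mathcal X}B$. On every stream, at every $n$ for which a $B$-plan exists,*
$$
m_n\ge m_n^*(B)\qquad\text{and}\qquad\|D_n\|\le K_{\mathcal X}\theta .
$$

With $\theta=K_{\mathcal X}B$, the imbalance is $O(B)$ however long the trial runs. This order is necessary, since on a stream of identical nonzero candidates a rule that keeps pace reaches imbalance at least $B-1$.

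**Theorem 4.2 (Arbitrary bounded features).** *Let $\mathcal X$ be any subset of the unit ball, let $B\ge1$, and use the threshold (3.2). On every stream, at every $n$ for which a $B$-plan exists,*
$$
m_n\ge m_n^*(B)\qquad\text{and}\qquad\|D_n\|\le13\sqrt{Bm_n}.
$$

Both theorems hold path by path, so the stream may react to earlier decisions. The proofs also cover planners who assign weights $z_i\in[0,1]$.

**Remark 4.1.** Theorem 4.2 bounds the ESS lost to a final calibration. Suppose that $G=\sum_{i\le n}Z_iu_iu_i^\top\succeq\sigma m_nI$ for some $\sigma>0$, and that $m_n>169B/\sigma^2$. The linear calibration weights $w_i=1-u_i^\top G^{-1}D_n$ (Deville and Särndal, 1992) are then positive and match the EC means exactly. Their sum and their sum of squares both equal $m_n-D_n^\top G^{-1}D_n$. Hence
$$
\mathrm{ESS}=\frac{(\sum w_i)^2}{\sum w_i^2}\ \ge\ m_n^*(B)-\frac{169B}{\sigma},
$$
a loss that does not grow with the trial.

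The next theorem applies to every sequential rule, including randomized rules that know $\mathcal X$, $B$ and the stream length $N$. Its streams are chosen before enrollment begins and contain no imposed decisions.

**Theorem 4.3 (Limits for all rules).**

*(i) Let $\mathcal X$ be infinite, with $0$ in the interior of its convex hull, and let $B\ge2k+3$. Suppose a rule satisfies $\mathbb E\|D_n\|\le R<\infty$ for all streams and all $n$. Then there are $\varepsilon>0$ and arbitrarily long streams on which*
$$
\mathbb E\,m_N\le m_N^*(B)-\varepsilon N .
$$

*(ii) Let $\mathcal X=[-1,1]$, $B\ge6$ and $N\ge6B$. There is a random stream on which every rule satisfies*
$$
\mathbb E\{m_N^*(B)-m_N\}+2\,\mathbb E|D_N|\ge\sqrt{BN}/400 .
$$

*(iii) Let $\mathcal X$ be the unit ball with $k\ge2$, and let $B\ge6$ and $N\ge6B$. There is a random stream on which $m_N^*(B)\ge N/6$ always, and every rule satisfies*
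$$
\mathbb E\|D_N\|\ge\tfrac16\sqrt{B/N}\;\mathbb E\,m_N .
$$

Theorem 4.1 and part (i) give a characterization. For an interior target and $B\ge2k+3$, a rule can keep pace with uniformly bounded expected imbalance if and only if $\mathcal X$ is finite.

Part (ii) shows that the order in Theorem 4.2 is optimal already for one continuous feature. Part (iii) shows that with two, slowing down does not help in the worst case. On that stream, rule (3.2) brings the enrolled mean within $O(\sqrt{B/N})$ of the target at full pace. No rule makes $\mathbb E\|D_N\|/\mathbb E\,m_N$ smaller by more than a constant factor, however few patients it enrolls.

Enough randomness in the arrivals restores bounded imbalance for continuous features. Let $\mathcal F_n$ denote the history through candidate $n$.

**Assumption 4.1 (Persistent overlap).** No decisions are imposed, and there is $\gamma\in(0,1)$ such that $\mathbb P(e^\top u_n\le-\gamma\mid\mathcal F_{n-1})\ge\gamma$ for every $n$ and every $\mathcal F_{n-1}$-measurable unit vector $e$.

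This allows dependence and drift. It holds for bounded i.i.d. features whenever the target is interior to the convex hull of their support, because the hull of finitely many support points then contains a ball about the target.

**Proposition 4.1.** *Under Assumption 4.1, use (3.1) with a constant threshold that is sufficiently large in terms of $B$ and $\gamma$. Then $\sup_n\mathbb E\exp(\gamma^2\|D_n\|/4)<\infty$. Almost surely, $\max_{t\le n}\|D_t\|=O(\log n)$ and $\liminf_n\{m_n-m_n^*(B)\}/n>0$.*

### 4.2. The One-Sample Log-Rank Test under Drift

We condition on the stream, the decisions and the follow-up times.

**Assumption 4.2 (Null model).** The event times are conditionally independent, and a patient with features $u$ has survival function $S_0(t)+\beta(t)^\top u$ on $[0,\tau]$, for an unknown function $\beta$.

For stratum indicators with EC proportions $p_j^*$, this is exactly the mixture null $\sum_jp_j^*S_j=S_0$ of Xin et al. For marginal or continuous summaries it is an additional modeling restriction.

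**Theorem 4.4.** *Fix $\mathcal X$, $\tau$ and $S_0$. Consider trials satisfying Assumption 4.2 with $m\to\infty$ and $\max_n\|D_n\|=o(\sqrt m)$. Let $V=\operatorname{Var}(U)$ and suppose $\liminf V/m>0$. Then*
$$
\frac{U}{\sqrt V}\xrightarrow{d}\mathcal N(0,1),\qquad \widehat V_{\rm conv}=V+\sum_i(\mathbb EM_i)^2+o_p(m).
$$
*In particular, the conventional two-sided test has asymptotic level at most the nominal one. If $\mathcal X$ is finite, then also $U/\widehat V_{\rm diff}^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

The balance condition holds under Theorem 4.1 when $\theta=o(\sqrt m)$, and almost surely under Proposition 4.1. Theorem 4.2 alone does not supply it.

## 5. Discussion

Against a planner who must stay balanced throughout recruitment, ignorance of future candidates need not cost a single patient. It costs a wider tolerance instead. The tolerance grows by a constant factor for finitely many feature values, and to order $\sqrt{Bm}$ in the worst case for continuous features.

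The constants are not optimized. Our proof gives a very large $K_{\mathcal X}$ when there are many cells, and the imbalance bound in Theorem 4.2 is informative only when $m>169B$. For a small trial the threshold would need to be chosen by simulation, which we have not attempted.

Balance throughout recruitment is also a real restriction. Under severe drift even the planner enrolls slowly, and a stratified or model-based analysis of all candidates may be preferable. Finally, the survival result treats the benchmark as known and allows drift only through the measured features. It does not protect against unmeasured confounding.

## Appendix A. Supporting Proofs

To compare a threshold rule with a $B$-plan $z$, possibly with weights in $[0,1]$, we write
$$
a_t=Z_t-z_t,\qquad y_t=\sum_{i\le t}a_iu_i,\qquad g_t=\sum_{i\le t}a_i .
$$
Thus $g_t$ is the rule's lead, and $\|y_t-D_t\|\le B$. Imposed decisions have $a_t=0$. Consequently,
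$$
a_t>0\ \Rightarrow\ D_{t-1}^\top u_t\le\theta_t,\qquad a_t<0\ \Rightarrow\ D_{t-1}^\top u_t>\theta_t\ \text{ and }\ Z_t=0. \tag{A.1}
$$

### A.1. A Cycling Inequality

The case $\theta=0$ of the next lemma is a form of the perceptron cycling theorem. The case $\theta>0$ controls the lead.

**Lemma A.1.** *For every finite subset $\mathcal X$ of the unit ball there is $K\ge1$ with the following property. Let $c\ge1$, and let $\theta=0$ or $\theta\ge Kc$. Let $u_t\in\mathcal X$ and $a_t\in[-1,1]$ for $t\le n$, and define $y_t,g_t$ as above. If*
$$
a_t(y_{t-1}^\top u_t-\theta)\le c|a_t|\qquad\text{for all }t, \tag{A.2}
$$
*then $f_t:=\|y_t\|^2-2\theta g_t\le K^2c^2$ for all $t$.*

*Proof.* We use induction on $s=|\mathcal X|$, the empty set being trivial. Let $K_0\ge1$ be valid for all proper subsets of $\mathcal X$.

We first record a fact from linear algebra. There is $H\ge1$ such that, whenever $\mathcal S\subset\mathcal X$, $|y^\top u-\theta|\le r$ on $\mathcal S$, and either $\theta=0$ or $\theta>Hr$, some $\bar y$ satisfies
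$$
\bar y^\top u=\theta\quad(u\in\mathcal S),\qquad\|y-\bar y\|\le Hr. \tag{A.3}
$$
To see this, let $Ay=(y^\top u)_{u\in\mathcal S}$. If the all-ones vector $\mathbf 1$ has sup-norm distance $\eta>0$ from the range of $A$, then $\theta\eta\le r$. For $H\ge1/\eta$ this forces $\theta=0$. In every case, therefore, $\theta\mathbf 1$ lies in the range. Take $\bar y=y-A^+(Ay-\theta\mathbf 1)$, where $A^+$ is the pseudoinverse. One $H$ serves for the finitely many subsets.

Set
$$
Q=H+4K_0+2,\qquad L=H+Q^2,\qquad K=2QL^s,\qquad W=(QL^sc)^2 .
$$
We divide time into segments, showing that $f\le W$ at the start of each and $f\le2W$ within it. Since $f_0=0$ and $2W\le K^2c^2$, this proves the lemma.

Let a segment start at $p<n$ with $f_p\le W$. There are $s$ residuals $|y_p^\top u-\theta|$, so one of the intervals $(cL^j,cL^{j+1}]$, $0\le j\le s$, contains none of them. Call it $(r,Lr]$, and let $\mathcal S$ consist of those $u$ with residual at most $r$. Since $Kc>Hr$, there is $\bar y$ satisfying (A.3) with $y=y_p$. Note that $Q^2r^2\le W$.

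Suppose first that $\mathcal S=\mathcal X$. Then $\theta g_t=\bar y^\top y_t$ for all $t$, so
$$
f_{p+1}=\|y_{p+1}-\bar y\|^2-\|\bar y\|^2\le(Hr+1)^2\le W .
$$
Start the next segment at $p+1$.

Now suppose that $\mathcal S\ne\mathcal X$. Call step $t$ *inner* if $u_t\in\mathcal S$ and *outer* otherwise. End the segment at the first time $q$ at which the outer steps after $p$ have $\sum|a_t|\ge r$. If there is no such time, put $q=n$. For $p\le t\le q$, write $y_t-y_p=v_t+w_t$, the sums over inner and outer steps respectively. Then $\|w_t\|\le r+1\le2r$.

At an inner step, (A.2) gives
$$
a_tv_{t-1}^\top u_t\le(c+r+2r)|a_t|\le4r|a_t| .
$$
Apply the induction hypothesis to the inner steps, with $\theta=0$ and with $4r$ in place of $c$. It gives $\|v_t\|\le4K_0r$. Hence $\|y_t-\bar y\|\le Qr$ throughout the segment.

At an outer step with $a_t\ne0$, (A.2) now gives
$$
\operatorname{sgn}(a_t)(\bar y^\top u_t-\theta)\le(Q+1)r\le Q^2r .
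$$
The gap in the residuals gives $|\bar y^\top u_t-\theta|>(L-H)r=Q^2r$. The left side of the display must therefore be below $-Q^2r$. Expanding the square, we obtain
$$
\begin{aligned}
f_t-f_p&=\|y_t-\bar y\|^2-\|y_p-\bar y\|^2+2\sum_{p<i\le t}a_i(\bar y^\top u_i-\theta)\\
&\le Q^2r^2-2Q^2r\sum_{p<i\le t,\ i\text{ outer}}|a_i| .
\end{aligned}
$$
Thus $f_t\le2W$ on the segment. If the outer sum has reached $r$, then $f_q<f_p\le W$, and the next segment starts at $q$. Otherwise $q=n$ and we are done. ∎

### A.2. Proof of Theorem 4.1

Take $K$ from Lemma A.1 and put $K_{\mathcal X}=K+1$. Fix any $B$-plan. By (A.1), condition (A.2) holds with $c=B$. Therefore
$$
2\theta g_t\ge\|y_t\|^2-K^2B^2 .
$$
The lead decreases only when $a_t<0$. At such a step, (A.1) gives $\|D_t\|=\|D_{t-1}\|>\theta$. Then $\|y_t\|>\theta-B\ge KB$, and so $g_t>0$. Since $g_0=0$, the lead is never negative.

By (A.1) we also have $a_ty_{t-1}^\top u_t\le(\theta+B)|a_t|$. Lemma A.1, with threshold zero and $c=\theta+B$, gives $\|y_t\|\le K(\theta+B)$. Hence $\|D_t\|\le K\theta+(K+1)B\le K_{\mathcal X}\theta$. ∎

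### A.3. Proof of Theorem 4.2

We use a barrier function familiar from interior-point analysis (Nesterov, 2004). For $\|y\|<\rho$, let
$$
\Phi(y,\rho)=-\|y\|-\rho\log(1-\|y\|/\rho).
$$
It is nonnegative and continuously differentiable, and it diverges as $\|y\|\uparrow\rho$. With $\psi(x)=x+(1-x)\log(1-x)$,
$$
\nabla_y\Phi=\frac{y}{\rho-\|y\|},\qquad \partial_\rho\Phi=-\frac{\rho\,\psi(\|y\|/\rho)}{\rho-\|y\|}.
$$
The function $\psi$ is increasing, with $\psi(0)=0$ and $\psi(1/2)>1/7$. In particular, $\Phi$ is nonincreasing in $\rho$.

Put $B_1=B+1$. The radii in (3.2) satisfy
$$
\rho(m)\{\rho(m+1)-\rho(m)\}=\frac{64B_1}{1+\sqrt{(m+3)/(m+2)}}\ge28B_1 . \tag{A.4}
$$

Fix a $B$-plan. We prove by induction that
$$
\|y_t\|<\rho(m_t)\qquad\text{and}\qquad\Phi\{y_t,\rho(m_t)\}\le g_t . \tag{A.5}
$$
This holds at $t=0$, and a step with $a_t=0$ preserves it. For any other step, abbreviate $a=a_t$, $u=u_t$ and $\rho=\rho(m_{t-1})$. Put $y(s)=y_{t-1}+sau$ for $0\le s\le1$, so that $\|y(s)-D_{t-1}\|\le B_1$. The function $h(v)=\|v\|+v^\top u$ is 2-Lipschitz, and the rule enrolls exactly when $h(D_{t-1})\le\rho+2B_1$.

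If $a<0$, the candidate was declined, so $h(y(s))>\rho$ for all $s$. As long as $\|y(s)\|<\rho$,
$$
\frac{d}{ds}\Phi\{y(s),\rho\}=a\,\frac{y(s)^\top u}{\rho-\|y(s)\|}\le a .
$$

If $a>0$, the candidate was enrolled, so $h(y(s))\le\rho+4B_1$. Put $\Delta=\rho(m_t)-\rho$, $\rho_s=\rho+sa\Delta$ and $x_s=\|y(s)\|/\rho_s$. As long as $x_s<1$,
$$
\frac{d}{ds}\Phi\{y(s),\rho_s\}=a\,\frac{y(s)^\top u-\Delta\rho_s\psi(x_s)}{\rho_s-\|y(s)\|}.
$$
When $x_s\le1/2$, the numerator is at most $\|y(s)\|\le\rho_s-\|y(s)\|$. When $x_s>1/2$, (A.4) gives $\Delta\rho_s\psi(x_s)\ge4B_1$, so the numerator is at most $\rho-\|y(s)\|$. The derivative is again at most $a$.

In both cases $\Phi$ stays bounded, so the path cannot reach the boundary. Its total change is at most $a=g_t-g_{t-1}$. Since $\rho_1\le\rho(m_t)$ in the second case, (A.5) follows.

Thus $g_n\ge0$ and $\|D_n\|\le B+\rho(m_n)$. If $m_n\le169B$, then $\|D_n\|\le m_n\le13\sqrt{Bm_n}$. Otherwise $B\le\sqrt{Bm_n}$ and $\rho(m_n)\le12\sqrt{Bm_n}$, which gives the same bound. ∎

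### A.4. Proof of Theorem 4.3

We construct plans with fractional weights and round them by the argument of Bárány and Grinberg (1981).

**Lemma A.2.** *Let $u_1,\dots,u_N$ lie in the unit ball of $\mathbb R^k$ and let $z\in[0,1]^N$. There is $z'\in\{0,1\}^N$ with $\sum z_i'\ge\sum z_i$ and $\|\sum_{i\le t}(z'_i-z_i)u_i\|\le k+1$ for all $t$.*

*Proof.* Introduce the weights one at a time, and never alter a weight equal to 0 or 1. Whenever $k+2$ introduced weights are fractional, their vectors $(1,u_i)$ are linearly dependent. Move those weights along a dependence until one reaches 0 or 1. At the end, round the remaining weights up. After stage $t$, the current weights give the same sum $\sum_{i\le t}z_i(1,u_i)$ as the original ones. They differ from the final weights in at most $k+1$ places. ∎

All three streams consist of $T$ rounds, and $D^{(t)}$ denotes the imbalance after round $t$. We write the sample size as a gain from trading at random prices. A planner can profit from a martingale price, but a sequential rule cannot. We use the identity
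$$
\sum_{t=1}^T\lambda_t^\top(D^{(t)}-D^{(t-1)})=\lambda_T^\top D^{(T)}-\sum_{t=1}^{T-1}(\lambda_{t+1}-\lambda_t)^\top D^{(t)} . \tag{A.6}
$$

**A common construction for (i) and (ii).** Let $v_1,\dots,v_r\in\mathcal X$ be linearly independent. Consider finitely many $u\in\mathcal X$ of the form $u=-\sum_ic_iv_i$ with all $c_i>0$. Define the price of such a point by
$$
\pi(u)=\Big(1+\sum_ic_i\Big)\Big/c_1 ,
$$
and suppose these prices are distinct. Choose vectors $\kappa$ and $\ell$ with $\kappa^\top v_i=1$ and $\ell^\top v_i=1\{i=1\}$ for all $i$. Then $\lambda=\kappa-\pi(u)\ell$ satisfies
$$
\lambda^\top u=1,\qquad\lambda^\top v_i=1\quad(i\ge2),\qquad\lambda^\top v_1=1-\pi(u).
$$

Fix an integer $b\ge1$, and an integer $L\ge2b\max(1,c_1,\dots,c_r)/c_1$ for all the points considered. Given prices $\pi_1,\dots,\pi_T$, round $t$ presents $b$ copies of $v_1$. It then presents $L$ copies of the block $(u,v_2,\dots,v_r)$, where $\pi(u)=\pi_t$.

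Put $\lambda_t=\kappa-\pi_t\ell$. The number enrolled in round $t$ is at most $\lambda_t^\top(D^{(t)}-D^{(t-1)})+b\pi_t$, with equality if every copy of $v_1$ is enrolled. By (A.6), any decisions enroll at most
$$
b\sum_{t\le T}\pi_t+\lambda_T^\top D^{(T)}+\sum_{t<T}(\pi_{t+1}-\pi_t)\,\ell^\top D^{(t)} . \tag{A.7}
$$

For the planner, put $I_0=I_T=0$ and $I_t=b\,1\{\pi_{t+1}>\pi_t\}$ otherwise. In round $t$, let $q=b+I_{t-1}-I_t\in[0,2b]$. Enroll every $v_1$. Give weight $q/(Lc_1)$ to each $u$ and weight $qc_i/(Lc_1)$ to each $v_i$ with $i\ge2$. Each block then adds $-qv_1/L$ to the imbalance, so the round ends at $I_tv_1$.

This plan has imbalance at most $2b+k$ and attains (A.7). By Lemma A.2, if $B\ge2b+2k+1$, every rule satisfies
$$
m_N^*(B)-m_N\ge b\sum_{t<T}(\pi_{t+1}-\pi_t)_+-\sum_{t<T}(\pi_{t+1}-\pi_t)\,\ell^\top D^{(t)}-\lambda_T^\top D^{(T)} . \tag{A.8}
$$

**Part (i).** Some finite subset of $\mathcal X$ has $0$ in the interior of its convex hull. By Carathéodory's theorem for cones, each nonzero $u\in\mathcal X$ has the above form for linearly independent vectors from that subset. Infinitely many $u$ share the same $v_1,\dots,v_r$. The map $c\mapsto c/(1+\sum_ic_i)$ is injective, so one of its coordinates takes infinitely many values on them. After relabeling, $\pi(u)$ takes infinitely many values. Fix $\kappa$ and $\ell$.

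Take $b=1$ and choose $s\ge2\|\ell\|R+2$ distinct prices. Let $\eta$ be half the smallest gap between them. Let $(\pi_t)$ be the Markov chain that moves to each adjacent price with probability $\eta$ divided by the gap, and otherwise stays put. Its transition matrix is symmetric, so we may start it from the uniform stationary law. Then
$$
\mathbb E(\pi_{t+1}-\pi_t)_+=\eta(s-1)/s .
$$
The conditional mean increment is zero at interior prices and $\pm\eta$ at the two extreme prices. Given the stream, $\mathbb E\|D^{(t)}\|\le R$. Hence
$$
\mathbb E\{(\pi_{t+1}-\pi_t)\,\ell^\top D^{(t)}\}\le2\eta\|\ell\|R/s .
$$
By (A.8), the expected shortfall is at least $(T-1)\eta/s-O(1)$, while $N=T(1+Lr)$. For each $T$, some realization of the stream has at least this expected shortfall. This proves (i).

**Part (ii).** Put $b=\lfloor(B-4)/2\rfloor$, so that $b\ge B/8$. Take $r=1$, $v_1=-1$, $u\in[1/2,1]$ and $L=4b$. Then $\pi(u)=1+1/u\in[2,3]$ and $|\lambda_t|\le2$. Use $T=\lfloor N/(5b)\rfloor\ge2$ rounds. Fill the rest of the stream with zeros, which the planner enrolls, so that (A.8) still holds.

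Let $(\pi_t)$ be a symmetric random walk started at $5/2$, with step $\delta=1/(4\lceil\sqrt T\rceil)$, absorbed at 2 and 3. The middle term of (A.8) has mean zero. By Kolmogorov's inequality, absorption has probability at most $1/4$. The first term therefore has mean at least
$$
\frac38\,b(T-1)\delta\ge\frac{3b\sqrt T}{128}\ge\frac3{128}\sqrt{\frac{BN}{80}}\ge\frac{\sqrt{BN}}{400}.
$$
The last term is at most $2|D_N|$ in absolute value. This proves (ii).

**Part (iii).** Keep $b=\lfloor(B-4)/2\rfloor$ and put $T=\lfloor N/(12b)\rfloor\ge1$. Work in a plane, identified with $\mathbb C$ and carrying its real inner product. For independent fair signs $\epsilon_0,\dots,\epsilon_T$, define
$$
\lambda_0=4\sqrt T,\qquad\lambda_{t+1}=\lambda_t\big(1+\mathrm i\,\epsilon_t/\sqrt T\big),\qquad \omega_t=\lambda_t/|\lambda_t| .
$$
Then $(\lambda_t)$ is a martingale, and $4\sqrt T\le|\lambda_t|\le4\sqrt{eT}$ for $t\le T$. Round $t$ presents $6b$ copies of the pair
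$$
u_t^\pm=\omega_t\big(|\lambda_t|^{-1}\pm\mathrm i/2\big).
$$
Extend the last round with copies of $u_T^+$ until the stream has length $N$.

Since $\lambda_t^\top u_t^\pm=1$, the left side of (A.6) equals $m_N$. The sign $\epsilon_t$ is independent of $(\lambda_t,D^{(t)})$, so the sum on the right side has mean zero. Using $T\le2N/(3B)$, we get
$$
\mathbb E\,m_N=\mathbb E(\lambda_T^\top D_N)\le4\sqrt{eT}\;\mathbb E\|D_N\|\le6\sqrt{N/B}\;\mathbb E\|D_N\| .
$$

For the planner, put $P_t=-b\epsilon_t\,\mathrm i\,\omega_t$ and write $P_t-P_{t-1}=n_+u_t^++n_-u_t^-$. Taking inner products with $\lambda_t$ and with $\mathrm i\omega_t$ gives
$$
n_++n_-=b|\lambda_{t-1}|/\sqrt T\in[4b,7b],\qquad|n_+-n_-|\le4b .
$$
Hence $0\le n_\pm\le6b$. Give each $u_t^\pm$ the weight $n_\pm/(6b)$, and decline the extra candidates.

After each pair, the imbalance lies on the segment from $P_{t-1}-P_0$ to $P_t-P_0$. Its norm therefore never exceeds $2b+1$. Lemma A.2, applied in the plane, gives a plan with imbalance at most $2b+4\le B$. It enrolls at least $4bT\ge N/6$ patients. ∎

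### A.5. Proof of Proposition 4.1

The balance statement follows from a standard drift argument (Hajek, 1982). If $\|D\|=r>0$, then $\|D+u\|-r\le(2D^\top u+1)/(2r)$. Every enrolled candidate has $D^\top u\le\theta$. With conditional probability at least $\gamma$, the candidate has $D^\top u\le-\gamma r$ and is enrolled. The conditional mean increment of $\|D\|$ is thus at most $(2\theta+1)/(2r)-\gamma^2$. This is at most $-\gamma^2/2$ for large $r$.

Increments are bounded by one. With $\alpha=\gamma^2/4$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\mathbb Ee^{\alpha\|D_{n+1}\|}\le(1-\alpha^2)\,\mathbb Ee^{\alpha\|D_n\|}+O(1).
$$
This proves the moment bound. Markov's inequality and the Borel–Cantelli lemma then give the logarithmic bound.

For any $B$-plan, (A.1) gives
$$
\|y_t\|^2-\|y_{t-1}\|^2\le2\theta a_t-2|a_t|\,|D_{t-1}^\top u_t-\theta|+2B+1 .
$$
Summing over $t$,
$$
2\theta g_n\ge2\sum_{t\le n}|a_t|\,|D_{t-1}^\top u_t-\theta|-(2B+1)n . \tag{A.9}
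$$

Divide the stream into blocks of length $L=\lceil2B/\gamma\rceil+1$, and take $\theta>(2B+1)L\gamma^{-L}$ with $\theta\ge2L$. Let $e$ be the direction of $D$ at the start of a block, or a fixed unit vector if $D=0$. Call the block *good* if all its candidates have $e^\top u\le-\gamma$. This has conditional probability at least $\gamma^L$. By the martingale strong law, the number $G_n$ of good blocks completed by time $n$ satisfies $\liminf G_n/n\ge\gamma^L/L$ almost surely.

In a good block, $D_{t-1}^\top u_t\le L\le\theta/2$, so the rule enrolls everyone. A $B$-plan enrolls at most $2B/\gamma\le L-1$ of them. By (A.9), $2\theta g_n\ge\theta G_n-(2B+1)n$ for all plans at once. The choice of $\theta$ completes the proof. ∎

### A.6. Proof of Theorem 4.4

For $0\le c\le\tau$, put
$$
M(c)=1\{F\le c\}-\Lambda_0(F\wedge c),\qquad J(c)=M(c)^2-\Lambda_0(F\wedge c).
$$
The supremum and total variation of each path are bounded by a constant depending only on $\Lambda_0(\tau)$. When $F$ has survival function $S_0$, the process $M$ is a counting-process martingale with predictable variation $\Lambda_0(F\wedge c)$. Both $M(c)$ and $J(c)$ then have mean zero.

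Choose a basis $v_1,\dots,v_r\in\mathcal X$ of the span of $\mathcal X$, with coordinate functionals $\xi_l$. By Assumption 4.2, the law of the observation is affine in $u$. Therefore
$$
\mathbb E_uM(c)=\sum_l\xi_l(u)\mu_l(c),\qquad\mu_l(c)=\mathbb E_{v_l}M(c).
$$
Let $D_{(i)}$ be the imbalance after the $i$th enrollment. Summation by parts gives
$$
\sum_{i\le m}\xi_l(u_i)\mu_l(C_i)=\xi_l(D_{(m)})\mu_l(C_m)+\sum_{i<m}\xi_l(D_{(i)})\{\mu_l(C_i)-\mu_l(C_{i+1})\}.
$$
The $C_i$ are monotone and $\mu_l$ has bounded variation, so this sum is $O(\max_n\|D_n\|)$. The same argument applies to $J$. Hence
$$
\mathbb EU=o(\sqrt m),\qquad\mathbb E\widehat V_{\rm conv}=\sum_i\mathbb EM_i^2+o(\sqrt m).
$$
The $M_i$ are independent and uniformly bounded, and $V$ has order $m$. Lindeberg's theorem gives the normal limit. Since $\operatorname{Var}(\widehat V_{\rm conv})=O(m)$, the expansion of $\widehat V_{\rm conv}$ follows, and with it the bound on the level.

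Finally, let $\mathcal X$ be finite. Every patient other than the first and last of a cell appears in two differences. Thus
$$
\mathbb E\widehat V_{\rm diff}=V+O(|\mathcal X|)+\tfrac12\sum_i(\mathbb EM_{i'}-\mathbb EM_i)^2 .
$$
Within a cell, the means are values of one function of bounded variation at monotone arguments. The last sum is therefore $O(|\mathcal X|)$. Each squared difference is bounded and independent of all but two others, so $\operatorname{Var}(\widehat V_{\rm diff})=O(m)$. It follows that $\widehat V_{\rm diff}/V\to1$ in probability, and Slutsky's theorem gives the last assertion. ∎
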